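\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Two Time-Scale TD-learning without Reversibility:\\ One Reward Is Always Learned, Two May Not Be}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under two time-scale TD-learning, a representation keeps its covariance and can only rotate. We consider the question: if the representation has room for the value functions it is trained on, does it rotate until it contains them? For a single reward the answer is yes, on every Markov chain, for any number of features, and from every initialization that is not orthogonal to the reward. The reason is a Lyapunov function that needs no reversibility: the norm of the Bellman residual divided by the norm of the weight decays at an explicit exponential rate. For two rewards the answer is no. On a cycle of six states, two features can be drawn into a stable periodic orbit on which neither prediction converges. Finally, we show that whitening the weight in the representation update removes this failure. With at least as many features as rewards, each whitened step contracts the same Lyapunov function by the contraction factor of tabular TD-learning.
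\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton1988} with a fixed linear representation converges on-policy, but its accuracy is limited by the span of the features \citep{tsitsiklis1997}. Training the features end-to-end lifts this limit and forfeits the guarantee. When the Markov chain is reversible, TD-learning is gradient descent on a weighted value error \citep{ollivier2018}. Other chains offer no such objective, and most environments are not reversible.

\citet{tang2023} studied end-to-end training for the bi-linear prediction
\begin{align*}
V=\Phi w,
\end{align*}
with $k$ features and $h$ rewards. In their \emph{two time-scale} dynamics, the weight $w$ is held at the TD fixed point of the current representation $\Phi$. They showed that $\Phi^T\Phi$ is then constant, so that learning is a rotation of the features, and that the value error decreases on reversible chains. On other chains, their simulations show an error that tends downward but need not be monotonic, and they leave the removal of reversibility open.

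A rotating representation cannot collapse, but it could keep turning forever. We ask whether it stops in the right place when there is one. If $h\leq k$, does the span of $\Phi$ come to contain the value functions? The answer depends on the number of rewards.

\paragraph{One reward is always learned.} For $h=1$, the dynamics decreases the \emph{backward error} of the Bellman equation on every chain (Section~\ref{sec:single}). The prediction converges exponentially to the true value function, and the total rotation obeys a bound that depends on neither $k$ nor the reward. Convergence persists when the weight has a finite but sufficiently large learning rate.

\paragraph{Two rewards may not be.} For $h=k=2$, we give an explicit attracting periodic orbit (Section~\ref{sec:cycle}). It survives perturbations of the chain and of the rewards. A single random auxiliary reward can therefore destroy convergence, even though the representation has room for it.

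\paragraph{Whitening the weight restores convergence.} If $w^T$ is replaced by the pseudo-inverse of $w$ in the representation update, the backward error contracts at every step, for all $h\leq k$ and on every chain (Section~\ref{sec:whiten}). On doubly stochastic chains the factor is $\gamma$.

\medskip
All results concern expected updates. Complete proofs are in the appendix.

\section{Background}

Let $P^\pi$ be the transition matrix of a policy on a finite state space $\X$, with stationary distribution $d^\pi>0$ and $D^\pi=\mathrm{diag}(d^\pi)$. We assume nothing else about the chain. Let $\gamma\in[0,1)$, let $R^\pi\in\R^{|\X|\times h}$ collect $h$ reward functions, and let $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. Define the key matrix and the weighted reward
\begin{align*}
A=D^\pi(I-\gamma P^\pi),\qquad r=D^\pi R^\pi=AV^\pi .
\end{align*}
We write $\nm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. With $\dmin,\dmax$ the extreme entries of $d^\pi$, put
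\begin{align*}
\alpha=(1-\gamma)\dmin,\qquad L=2\dmax-\alpha .
\end{align*}
Our convergence proofs use the chain only through the familiar fact that tabular TD-learning is a contraction.

\begin{lemma}\label{lem:key}
For $0\leq\tau\leq1/\dmax$, we have $\nm{I-\tau A}\leq1-\tau\alpha$. As a result, $\nm{A}\leq L$, and every vector $z$ satisfies
\begin{align}
z^TAz\geq\alpha\nm{z}^2,\qquad 2\dmax\, z^TAz\geq\nm{Az}^2+\alpha L\nm{z}^2.\label{eq:key}
\end{align}
\end{lemma}

\subsection{End-to-end linear TD-learning}

A representation $\Phi\in\R^{|\X|\times k}$ and a weight $w\in\R^{k\times h}$ give the prediction $v=\Phi w$ and the weighted Bellman residual $\delta=r-Av$. End-to-end linear TD is the ODE
\begin{align}
\dot w_t=\eta_w\,\Phi_t^T\delta_t,\qquad \dot\Phi_t=\eta_\Phi\,\delta_tw_t^T,\label{eq:vanilla}
\end{align}
with learning rates $\eta_w,\eta_\Phi>0$. If $\Phi$ has rank $k$, its TD fixed point $w_\Phi^\ast=(\Phi^TA\Phi)^{-1}\Phi^Tr$ is the unique weight for which $\Phi^T\delta=0$. The two time-scale dynamics of \citet{tang2023} is
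\begin{align}
w_t=w^\ast_{\Phi_t},\qquad \dot\Phi_t=\eta_\Phi\,\delta_tw_t^T.\label{eq:tts}
\end{align}
Throughout, $\Phi_0$ has rank $k$, with smallest singular value $\sigma$ and largest singular value $M$. Under \eqref{eq:tts} we have $\Phi_t^T\dot\Phi_t=0$, which gives their non-collapse property $\Phi_t^T\Phi_t=\Phi_0^T\Phi_0$. The solution thus stays in a compact set of rank-$k$ matrices and exists for all time.

\section{Backward error of end-to-end linear TD}\label{sec:single}

The value error measures how far the prediction is from the solution of the Bellman equation. We measure instead how far the equation must be moved for the prediction to solve it.

Suppose that $\Phi^Tr$ has rank $h$. Then so does $w=w^\ast_\Phi$, and its pseudo-inverse is $w^\dagger=(w^Tw)^{-1}w^T$. With $\delta=r-A\Phi w$, define the \emph{backward error}
\begin{align*}
b(\Phi)=\nm{\delta w^\dagger},\qquad\text{so that}\qquad b(\Phi)=\frac{\nm{\delta}}{\nm{w}}\quad\text{when }h=1.
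\end{align*}
For orthonormal $\Phi$, this is the smallest norm of a matrix $\Delta$ such that $(A+\Delta)v=r$, a classical notion in numerical linear algebra \citep{rigal1967}. It controls the value error.

\begin{lemma}\label{lem:forward}
If the smallest singular value of $\Phi$ is at least $\sigma$, then $\nm{w_\Phi^\ast}\leq\nm{r}/(\alpha\sigma)$. If also $\Phi^Tr$ has rank $h$, then
\begin{align*}
\nm{\Phi w_\Phi^\ast-V^\pi}\leq\frac{\nm{r}}{\alpha^2\sigma}\,b(\Phi).
\end{align*}
\end{lemma}

Our main result is that, with a single reward, the backward error decreases on every chain.

\begin{theorem}\label{thm:main}
Let $h=1$ and $\Phi_0^Tr\neq0$. Under the two time-scale dynamics \eqref{eq:tts}, the weight $w_t$ never vanishes, and
\begin{align}
\frac{d}{dt}\,b(\Phi_t)^2=-\frac{2\,\dot v_t^TA\dot v_t}{\eta_\Phi\nm{w_t}^4}.\label{eq:identity}
\end{align}
Moreover, for all $t\geq0$,
\begin{align*}
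b(\Phi_t)\leq e^{-\lambda t}\,b(\Phi_0),\qquad \lambda=\frac{\eta_\Phi(1-\gamma)\dmin\nm{r}^2}{4\dmax^2M^2}.
\end{align*}
As a result, $\Phi_tw_t\to V^\pi$ exponentially fast, and $\Phi_t$ converges to a representation whose span contains $V^\pi$.
\end{theorem}

\begin{proof}[Proof sketch]
Differentiating $v=\Phi w$, $\delta=r-Av$ and $\Phi^T\delta=0$ gives
\begin{align}
\dot v=\eta_\Phi\nm{w}^2\delta+\Phi\dot w,\qquad \dot\delta=-A\dot v,\qquad \Phi^T\dot\delta=-\eta_\Phi\nm{\delta}^2w.\label{eq:three}
\end{align}
Computing $\dot v^T\dot\delta$ in two ways, we find
\begin{align}
-\dot v^TA\dot v=\eta_\Phi\left(\nm{w}^2\,\delta^T\dot\delta-\nm{\delta}^2\,w^T\dot w\right)=\frac{\eta_\Phi\nm{w}^4}{2}\,\frac{d}{dt}\frac{\nm{\delta}^2}{\nm{w}^2}.\label{eq:twoways}
\end{align}
The rate follows by applying Lemma~\ref{lem:key} to $\dot v$.
\end{proof}

The key matrix enters \eqref{eq:identity} through a quadratic form, which is positive whether or not $A$ is symmetric. This is why reversibility plays no role. The residual may grow for a while, but only if the weight grows faster.

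\paragraph{The condition on the initialization.} If $\Phi_0^Tr=0$, then $w_0=0$ and nothing moves. So for $r\neq0$, the condition in Theorem~\ref{thm:main} is necessary as well as sufficient. It holds almost surely for a uniformly random orthonormal $\Phi_0$.

\paragraph{How far does the representation rotate?} Each unit of rotation costs some backward error, and this limits the length of the path. Let $\nm{\cdot}_\ast$ denote the nuclear norm.

\begin{corollary}\label{cor:length}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align*}
\int_0^\infty\nm{\dot\Phi_t}_\ast\,dt\leq\frac{\pi\dmax M}{\sqrt{\alpha L}}.
\end{align*}
If $d^\pi$ is uniform and $\Phi_0$ is orthonormal, the right side is $\pi/\sqrt{1-\gamma^2}$. In that case, the trace objective $f(\Phi)=\mathrm{Tr}\big(\Phi^T(I-\gamma P^\pi)^{-1}\Phi\big)$ satisfies
\begin{align*}
\frac{|f(\Phi_t)-f(\Phi_0)|}{f(\Phi_0)}\leq\frac{4\pi}{k\,(1-\gamma)\sqrt{1-\gamma^2}}\qquad\text{for all }t\geq0.
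\end{align*}
\end{corollary}

\citet{tang2023} use $f$ to measure what the representation has learned about $P^\pi$. With $k=2$, they observe that a single reward tends to improve it. Corollary~\ref{cor:length} shows that at a fixed discount, the relative improvement is $O(1/k)$ however the reward is chosen.

\paragraph{Finite learning rates.} The weight does not have to be solved for exactly.

\begin{theorem}\label{thm:finite}
Let $h=1$, let $\Phi_0^Tr\neq0$, and let $w_0$ be arbitrary. There is an $\varepsilon_0>0$, depending on $A,r,\Phi_0,w_0$, such that whenever $\eta_\Phi/\eta_w<\varepsilon_0$, the solution of \eqref{eq:vanilla} converges and $\Phi_tw_t\to V^\pi$ exponentially fast.
\end{theorem}

The features here are slow, but they do not stay near their initial values. Their span must reach $V^\pi$, however small the ratio of the learning rates is.

\section{Fitting multiple rewards}\label{sec:multi}

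When $2\leq h\leq k$, all value functions can still be represented at once, and by Theorem~\ref{thm:main} each would be learned on its own. We now train on them together.

\subsection{Two rewards can trap the representation}\label{sec:cycle}

\begin{theorem}\label{thm:cycle}
Let $P^\pi$ be the deterministic cycle on six states, let $\gamma=0.9$, and let $h=k=2$. There are a reward matrix $R^\pi$ and a non-empty open set of orthonormal initializations from which, under \eqref{eq:tts},
\begin{enumerate}
\item[(i)] the span of $\Phi_t$ approaches a non-constant periodic orbit;
\item[(ii)] neither column of $\Phi_tw_t$ converges, and $\liminf_{t\to\infty}\nm{\Phi_tw_t-V^\pi}>0$.
\end{enumerate}
The same holds, with a common set of initializations, for all transition matrices and rewards sufficiently close to these.
\end{theorem}

The rewards are combinations of the constant function and the first Fourier modes of the cycle. On the periodic orbit, one feature is fixed and the other travels around a great circle.

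\paragraph{Randomly sampled rewards.} The failure occurs on an open set of rewards and initializations. It therefore has positive probability when the two rewards have i.i.d.\ Gaussian entries and $\Phi_0$ is a uniformly random orthonormal matrix. It also occurs on chains whose transition probabilities are all positive, so the periodicity of the chain is not its cause.

\subsection{Whitening the weight}\label{sec:whiten}

With $w$ held fixed, the update $\delta w^T$ moves the prediction along $\delta\,w^Tw$. For one reward, $w^Tw$ is only a step size. For several, it mixes the residuals of different rewards. We remove the mixing with the discrete time update
\begin{align}
w_t=w^\ast_{\Phi_t},\qquad \Phi_{t+1}=\Phi_t+\tau_t\,\delta_t\,(w_t^Tw_t)^{-1}w_t^T.\label{eq:whiten}
\end{align}
The additional linear system has size $h\times h$, so it is no larger than the one already solved for $w_t$.

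\begin{theorem}\label{thm:whiten}
Let $h\leq k$, let $\Phi_0^Tr$ have rank $h$, and let $0<\tau_t\leq1/\dmax$. Under \eqref{eq:whiten}, the weight $w_t$ has rank $h$ for all $t$, the covariance $\Phi_t^T\Phi_t$ is non-decreasing, and
\begin{align*}
b(\Phi_{t+1})\leq(1-\tau_t\alpha)\,b(\Phi_t).
\end{align*}
As a result, $\Phi_t$ converges, and
\begin{align*}
\nm{\Phi_tw_t-V^\pi}\leq\frac{\nm{r}\,b(\Phi_0)}{\alpha^2\sigma}\prod_{j<t}(1-\tau_j\alpha).
\end{align*}
In particular, if $d^\pi$ is uniform and $\tau_t=|\X|$, then $b(\Phi_t)\leq\gamma^t\,b(\Phi_0)$.
\end{theorem}

The step sizes and the contraction factor are those of tabular TD-learning in Lemma~\ref{lem:key}. Neither depends on $k$, on the initialization or on the conditioning of the rewards. For $h=1$, whitening only rescales the step, so we also obtain a discrete time version of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:discrete}
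Let $h=1$, let $\Phi_0^Tr\neq0$, and let $0<\eta_\Phi\leq\alpha^2\sigma^2/(\dmax\nm{r}^2)$. Under the updates $w_t=w^\ast_{\Phi_t}$ and $\Phi_{t+1}=\Phi_t+\eta_\Phi\delta_tw_t^T$, the backward error is non-increasing and $\Phi_tw_t\to V^\pi$ geometrically.
\end{corollary}

\paragraph{Other key matrices.} Any matrix with positive definite symmetric part satisfies $\nm{cI-A}<c$ for large $c$. It therefore satisfies Lemma~\ref{lem:key}, with $c$ in place of $\dmax$ and $\alpha=c-\nm{cI-A}$, and Theorems~\ref{thm:main}, \ref{thm:finite} and \ref{thm:whiten} apply to it. This covers multi-step TD-learning. It also covers a linear encoder $\Phi=X\Theta$ on fixed observations $X$ of full column rank, since $\Theta$ follows the same equations with $(X^TAX,X^Tr)$ in place of $(A,r)$. The prediction then converges to $Xw_X^\ast$, so the bottleneck of width $k$ loses nothing.

\section{Discussion on related work}

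\paragraph{End-to-end linear TD.} The closest work is \citet{tang2023}, from which we take the dynamics, the non-collapse property and the trace objective. Their monotonicity results assume reversibility and leave the limit of the error open. For one reward, Theorem~\ref{thm:main} drops the assumption, identifies the limit and gives a rate. \citet{lyle2021} analyze the representation with the weight essentially frozen, which makes the ODE linear.

\paragraph{Auxiliary tasks.} \citet{lelan2023} characterize the critical points of \eqref{eq:tts} and study their stability when $R^\pi=I$. They also exhibit a rotating representation on a three-state cycle. That example has $h=3>k=2$, so no representation fits all the values. In Theorem~\ref{thm:cycle} an exact solution exists, and the dynamics misses it from an open set.

\paragraph{TD with non-linear function approximations.} \citet{tsitsiklis1997} show that on-policy TD can diverge for a spiral-shaped function class. For homogeneous models, \citet{brandfonbrener2020} bound $\liminf_t\nm{v_t}$ on every chain. They prove convergence when the condition number of the tangent kernel is below a coefficient that measures reversibility. For \eqref{eq:vanilla} with $h=1$, this kernel is $\eta_\Phi\nm{w}^2I+\eta_w\Phi\Phi^T$. When $k<|\X|$, its condition number tends to infinity in the regime that we study. Other convergence guarantees rely on lazy training or on very wide networks \citep{cai2019,zhang2020,agazzi2022}, and \citet{li2026} study how TD-learning changes the features of ReLU networks. Our model is simpler than these networks, but the results hold at every width.

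\paragraph{Two time-scale learning.} \citet{levine2017} combine learned features with a least-squares last layer. \citet{chung2019} prove convergence for a two time-scale method in which the features follow the gradient of a surrogate loss. In \eqref{eq:tts}, the features follow the TD semi-gradient itself.

\paragraph{Numerical linear algebra and stability theory.} The formula for the backward error is due to \citet{rigal1967}. \citet{fong2012} show that it decreases along the iterates of MINRES on symmetric positive definite systems. Rank-one updates of a subspace by a residual and a fitted weight appear in GROUSE \citep{balzano2010}, and the preconditioner in \eqref{eq:whiten} is that of scaled gradient descent \citep{tong2021}. Both of these methods minimize a loss. Applying positive definiteness to the velocity, as we do in \eqref{eq:twoways}, is in the spirit of the method of \citet{krasovskii1963}. To our knowledge, the identity \eqref{eq:identity} and the contraction in Theorem~\ref{thm:whiten} are new.

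\section{Examples}

Two solvable examples show that the bounds are close to optimal. Both have $h=k=1$ and $\nm{\Phi_0}=1$.

\paragraph{The rates.} Let $P^\pi$ swap two states and let $R^\pi=(1,-1)^T$, so that $\lambda=\eta_\Phi\alpha/2$. Let $u=(1,1)^T/\sqrt2$ and $\zeta_t=u^T\Phi_t$, and take $0<|\zeta_0|<1$. Since $u^T\delta_t=-\alpha w_t\zeta_t$, we have $b(\Phi_t)\geq\alpha|\zeta_t|$. Under \eqref{eq:whiten}, $\zeta_{t+1}=(1-\tau_t\alpha)\zeta_t$, so the factor in Theorem~\ref{thm:whiten} cannot be improved. Under \eqref{eq:tts}, $\dot\zeta_t=-\eta_\Phi\alpha w_t^2\zeta_t$ and $w_t^2\to\nm{V^\pi}^2=2/(1+\gamma)^2$. The true exponent is therefore at most $4\lambda/(1+\gamma)^2$, whose ratio to $\lambda$ tends to $1$ as $\gamma\to1$.

\paragraph{The total rotation.} Let $P^\pi$ be the deterministic cycle on $n$ states, with a constant non-zero reward. Identify the Fourier plane of frequency $\theta=2\pi j/n\in(0,\pi)$ with $\mathbb{C}$, and let $\zeta_t$ be the component of $\Phi_t$ in this plane. Then $\dot\zeta_t=-\eta_\Phi w_t^2a\,\zeta_t$ with $a=(1-\gamma e^{i\theta})/n$. If $\Phi_0^Tr\neq0$, Theorem~\ref{thm:main} gives $\zeta_t\to0$, so $\zeta_t$ traces a logarithmic spiral of length $|\zeta_0||a|/\mathrm{Re}\,a$. This tends to $1/\sqrt{1-\gamma^2}$ as $|\zeta_0|\to1$ and $\cos\theta\to\gamma$. For uniform $d^\pi$, the length bound in Corollary~\ref{cor:length} is thus sharp up to the factor $\pi$.

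\section{Conclusion}

With one reward, two time-scale TD-learning finds the exact value function on every Markov chain, because it decreases the backward error of the Bellman equation. With two rewards it can cycle forever, even when both value functions are representable. Whitening the weight recovers the guarantee for every $h\leq k$, at the tabular rate.

We have not treated sampled updates, comparable learning rates in \eqref{eq:vanilla}, or non-linear encoders. We also do not know whether taking $k$ much larger than $h$ rules out attracting cycles without whitening.

\clearpage
\appendix

\section{Proofs of the convergence results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
The matrix $I-\tau A=(I-\tau D^\pi)+\tau\gamma D^\pi P^\pi$ has non-negative entries. By stationarity, its row $x$ and its column $x$ both sum to $1-\tau(1-\gamma)d^\pi(x)\leq1-\tau\alpha$. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum, which proves the first claim.

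Taking $\tau=1/\dmax$ gives $\nm{\dmax z-Az}\leq(\dmax-\alpha)\nm{z}$. The triangle inequality yields $\nm{A}\leq L$. The Cauchy--Schwarz inequality yields the first bound in \eqref{eq:key}, and squaring and expanding yields the second.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forward}}]
Write $w=w_\Phi^\ast$. For a unit vector $y\in\R^h$, let $z=\Phi wy$. Since $\Phi^T\delta=0$,
\begin{align*}
\alpha\nm{z}^2\leq z^TAz=z^Try\leq\nm{z}\nm{r}.
\end{align*}
Hence $\sigma\nm{wy}\leq\nm{z}\leq\nm{r}/\alpha$. If $w$ has rank $h$, then $V^\pi-\Phi w=A^{-1}(\delta w^\dagger)w$, and $\nm{A^{-1}}\leq1/\alpha$ by \eqref{eq:key}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The vector field in \eqref{eq:tts} is smooth on matrices of rank $k$, and it vanishes where $w=0$ or $\delta=0$. By uniqueness of solutions, neither set can be entered in finite time. So $w_t\neq0$ for all $t$. If $\delta_0=0$ there is nothing to prove, and otherwise $\delta_t\neq0$ for all $t$.

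The first two relations in \eqref{eq:three} are immediate. The third is $\Phi^T\dot\delta=-\dot\Phi^T\delta$, the derivative of $\Phi^T\delta=0$. The second relation gives $\dot v^T\dot\delta=-\dot v^TA\dot v$, while the first and third give
\begin{align*}
\dot v^T\dot\delta=\eta_\Phi\nm{w}^2\delta^T\dot\delta+\dot w^T\Phi^T\dot\delta=\eta_\Phi\left(\nm{w}^2\delta^T\dot\delta-\nm{\delta}^2w^T\dot w\right).
\end{align*}
This proves \eqref{eq:twoways}, and hence \eqref{eq:identity}.

The two terms of $\dot v$ in \eqref{eq:three} are orthogonal, and $\nm{\Phi_t}=M$ for all $t$. Therefore
\begin{align*}
\nm{\dot v}\geq\eta_\Phi\nm{w}^2\nm{\delta},\qquad \nm{A\dot v}=\nm{\dot\delta}\geq\frac{\nm{\Phi^T\dot\delta}}{M}=\frac{\eta_\Phi\nm{\delta}^2\nm{w}}{M}.
\end{align*}
Insert these bounds into the second inequality of \eqref{eq:key} with $z=\dot v$, and use \eqref{eq:identity}. Writing $b=b(\Phi_t)$, we obtain
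\begin{align}
\dot b\leq-\frac{\eta_\Phi}{2\dmax}\left(\frac{\nm{\delta}^2}{M^2}+\alpha L\nm{w}^2\right)b.\label{eq:rate}
\end{align}
The residual and the weight cannot both be small, because $r=\delta+A\Phi w$. Precisely, by the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\nm{r}^2}{M^2}\leq\left(\frac{\nm{\delta}}{M}+L\nm{w}\right)^2\leq\left(1+\frac{L}{\alpha}\right)\left(\frac{\nm{\delta}^2}{M^2}+\alpha L\nm{w}^2\right).
\end{align*}
Since $1+L/\alpha=2\dmax/\alpha$, inequality \eqref{eq:rate} gives $\dot b\leq-\lambda b$.

By Lemma~\ref{lem:forward}, $\Phi_tw_t\to V^\pi$ exponentially fast and $w_t$ is bounded. So $\nm{\dot\Phi_t}=\eta_\Phi b\nm{w_t}^2$ is integrable, and $\Phi_t$ has a limit $\Phi_\infty$. The limit has the same covariance as $\Phi_0$, hence rank $k$. By continuity, $\Phi_\infty w^\ast_{\Phi_\infty}=V^\pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:length}}]
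The matrix $\dot\Phi$ has rank at most one, so $\nm{\dot\Phi}_\ast=\eta_\Phi b\nm{w}^2$. Inequality \eqref{eq:rate} then reads $-2\dmax\dot b\geq(b^2/M^2+\alpha L)\nm{\dot\Phi}_\ast$. Hence
\begin{align*}
\int_0^\infty\nm{\dot\Phi_t}_\ast\,dt\leq\int_0^\infty\frac{2\dmax\,db}{b^2/M^2+\alpha L}=\frac{\pi\dmax M}{\sqrt{\alpha L}}.
\end{align*}
Now let $d^\pi$ be uniform and $\Phi_0$ orthonormal. Then $M=1$ and $\alpha L=(1-\gamma^2)\dmax^2$. The matrix $G=(I-\gamma P^\pi)^{-1}$ has norm at most $1/(1-\gamma)$, so $|\frac{d}{dt}f(\Phi_t)|\leq2\nm{\dot\Phi_t}_\ast/(1-\gamma)$. Finally, the second inequality of \eqref{eq:key} with $z=G\phi$ gives $\phi^TG\phi\geq\nm{\phi}^2/2$ for every $\phi$. Thus $f(\Phi_0)\geq k/2$, and the last claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
Rescale time so that $\eta_w=1$ and $\eta_\Phi=\varepsilon$, and write $g=\Phi^T\delta=\dot w$. Put $s=\sigma^2/2$, and assume $\varepsilon\nm{w_0}^2\leq s$.

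\emph{Boundedness.} Differentiation shows that $\Phi^T\Phi-\varepsilon ww^T$ is constant, which is the usual balance law for two layers \citep{du2018}. Hence $\Phi_t^T\Phi_t\succeq sI$, and $\nm{v}\geq\sqrt{s}\nm{w}$. Since $\frac{d}{dt}\nm{w}^2=2v^T\delta\leq2\nm{v}(\nm{r}-\alpha\nm{v})$, we get
\begin{align*}
\nm{w_t}\leq K:=\max\left\{\nm{w_0},\ \frac{\nm{r}}{\alpha\sqrt{s}}\right\},\qquad\nm{\Phi_t}^2\leq M^2+\varepsilon K^2.
\end{align*}
In particular, the solution exists for all time.

\emph{A corrected Lyapunov function.} Where $w\neq0$, define
\begin{align*}
H=\varepsilon\frac{\nm{\delta}^2}{\nm{w}^2}+\frac{\nm{g}^2}{\nm{w}^4}.
\end{align*}
We now have $\dot v=\varepsilon\nm{w}^2\delta+\Phi g$ and $\Phi^T\dot\delta=\dot g-\varepsilon\nm{\delta}^2w$. Computing $\dot v^T\dot\delta$ in two ways gives
\begin{align*}
-\dot v^TA\dot v=\varepsilon\left(\nm{w}^2\delta^T\dot\delta-\nm{\delta}^2w^T\dot w\right)+g^T\dot g,
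\end{align*}
and so
\begin{align}
\dot H=-\frac{2\,\dot v^TA\dot v}{\nm{w}^4}-\frac{4\nm{g}^2\,w^Tg}{\nm{w}^6}.\label{eq:H}
\end{align}
Expanding the square also gives
\begin{align}
\nm{\dot v}^2=\varepsilon^2\nm{w}^4\nm{\delta}^2+2\varepsilon\nm{w}^2\nm{g}^2+\nm{\Phi g}^2\geq\max\left\{s\nm{g}^2,\ \varepsilon\nm{w}^6H\right\}.\label{eq:speed}
\end{align}

\emph{A trapping region.} Let $H_\ast=(\alpha s/(4K))^2$, which does not depend on $\varepsilon$. Suppose that $w\neq0$ and $H<H_\ast$. Then $\nm{g}/\nm{w}\leq K\sqrt{H}\leq\alpha s/4$. By \eqref{eq:speed}, the last term of \eqref{eq:H} is at most $\alpha\nm{\dot v}^2/\nm{w}^4$ in absolute value. Therefore
\begin{align*}
\dot H\leq-\frac{\alpha\nm{\dot v}^2}{\nm{w}^4}\leq-\alpha\varepsilon\nm{w}^2H.
\end{align*}
Moreover, $\nm{r}\leq\nm{\delta}+L\nm{\Phi}\nm{w}\leq\big(\sqrt{H_\ast/\varepsilon}+L\nm{\Phi}\big)\nm{w}$, which bounds $\nm{w}$ away from zero for fixed $\varepsilon>0$. So a solution that enters the region $\{w\neq0,\ H<H_\ast\}$ never leaves it, and $H$ decays exponentially there. So does $\nm{\delta}^2\leq K^2H/\varepsilon$. Both velocities in \eqref{eq:vanilla} are $O(\nm{\delta})$, so the parameters converge, and $v-V^\pi=-A^{-1}\delta$ decays exponentially.

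\emph{Entering the region.} For $\varepsilon=0$ the system is linear TD, so $w_t\to w^\ast_{\Phi_0}\neq0$ and $g_t\to0$. There is thus a time $T$ at which $w_T\neq0$ and $H<H_\ast$. By continuous dependence on $\varepsilon$, the same holds at time $T$ for all sufficiently small $\varepsilon>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:whiten}}]
We argue by induction, dropping the index $t$ and marking time $t+1$ with a plus sign. Suppose that $\Phi$ has rank $k$ and $w$ has rank $h$. Let $N=\delta w^\dagger$ and $q=1-\tau\alpha$. Then $\Phi_+=\Phi+\tau N$, $Nw=\delta$ and $\Phi^TN=0$. Hence
\begin{align}
\Phi_+^T\Phi_+=\Phi^T\Phi+\tau^2N^TN\succeq\Phi^T\Phi,\label{eq:cov}
\end{align}
so $\Phi_+$ has rank $k$ and $w_+$ is well defined.

Fix $y\in\R^h$. Let $\xi=(w_+-w)y$ be the change in the weight, and let $z=(\Phi_+w_+-\Phi w)y$ be the change in the prediction. Using $Az=(\delta-\delta_+)y=Nwy-\delta_+y$, we find
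\begin{align*}
z=\Phi\xi+\tau Nw_+y,\qquad (I-\tau A)z=\Phi_+\xi+\tau\delta_+y.
\end{align*}
Both sums are orthogonal, because $\Phi^TN=0$ and $\Phi_+^T\delta_+=0$. Lemma~\ref{lem:key} therefore gives
\begin{align*}
\nm{\Phi_+\xi}^2+\tau^2\nm{\delta_+y}^2\leq q^2\left(\nm{\Phi\xi}^2+\tau^2\nm{Nw_+y}^2\right).
\end{align*}
By \eqref{eq:cov}, $\nm{\Phi_+\xi}^2\geq q^2\nm{\Phi\xi}^2$. Thus
\begin{align}
\nm{\delta_+y}\leq q\,\nm{Nw_+y}\qquad\text{for all }y\in\R^h.\label{eq:step}
\end{align}

If $w_+y=0$, then $\delta_+y=ry$, and \eqref{eq:step} forces $ry=0$. Since $\Phi_0^Tr$ has rank $h$, this means $y=0$. So $w_+$ has rank $h$. Now take $y=w_+^\dagger y'$ in \eqref{eq:step}, for a unit vector $y'\in\R^k$. As $w_+w_+^\dagger$ is an orthogonal projection, we obtain $b(\Phi_+)\leq q\nm{N}=q\,b(\Phi)$. This completes the induction.

The bound on the value error follows from Lemma~\ref{lem:forward} and \eqref{eq:cov}. Finally,
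\begin{align}
\sum_t\nm{\Phi_{t+1}-\Phi_t}=\sum_t\tau_t\,b(\Phi_t)\leq\sum_t\frac{b(\Phi_t)-b(\Phi_{t+1})}{\alpha}\leq\frac{b(\Phi_0)}{\alpha},\label{eq:sum}
\end{align}
so $\Phi_t$ converges.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:discrete}}]
The update is \eqref{eq:whiten} with $\tau_t=\eta_\Phi\nm{w_t}^2$. By induction, Lemma~\ref{lem:forward} and Theorem~\ref{thm:whiten} give $0<\tau_t\leq1/\dmax$ for all $t$. By \eqref{eq:sum}, $\nm{\Phi_t}\leq M+b(\Phi_0)/\alpha$. The inequality $\nm{r}\leq(b(\Phi_0)+L\nm{\Phi_t})\nm{w_t}$ then bounds $\tau_t$ away from zero, so Theorem~\ref{thm:whiten} gives geometric convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:cycle}}

We use the following standard fact \citep[Chapter~12]{teschl2012}. Suppose that a smooth vector field has a periodic orbit, and that all eigenvalues of the linearized return map (the non-trivial Floquet multipliers) have modulus less than $1$. Then the orbit attracts a neighborhood of itself. Under small smooth changes of parameters it persists, varies continuously, and continues to attract a fixed neighborhood.

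The dynamics \eqref{eq:tts} preserves orthonormality and commutes with $\Phi\mapsto\Phi Q$ for orthogonal $Q$. It therefore defines a smooth flow on the manifold of planes in $\R^6$. The prediction $\Phi w^\ast_\Phi$ is a smooth function of the plane.

\paragraph{Step 1: the rewards.} Let $\X=\mathbb{Z}/6\mathbb{Z}$ and $(P^\pi z)(x)=z(x+1)$, so that $D^\pi=I/6$. Let $U$ be the span of the functions $1$, $\cos(\pi x/3)$ and $\sin(\pi x/3)$. Both $U$ and $U^\perp$ are invariant under $A$. On $U$, the normal matrix $(I-\gamma P^\pi)^{-1}$ has eigenvalues
\begin{align*}
10\qquad\text{and}\qquad\frac{1}{1-0.9\,e^{\pm i\pi/3}}=\frac{55}{91}\,(1\pm i\vartheta),\qquad\vartheta=\frac{9\sqrt3}{11}.
\end{align*}
So $A^{-1}=\beta B$ on $U$ for a constant $\beta>0$, where, in a suitable orthonormal basis $u_0,u_1,u_2$ of $U$,
\begin{align*}
Bu_0=\tfrac{182}{11}u_0,\qquad Bu_1=u_1+\vartheta u_2,\qquad Bu_2=u_2-\vartheta u_1 .
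\end{align*}
Pass to the orthonormal basis
\begin{align*}
e_1=\sqrt{\tfrac{55}{57}}\,u_0-\sqrt{\tfrac{2}{57}}\,u_1,\qquad e_2=u_2,\qquad e_3=\sqrt{\tfrac{2}{57}}\,u_0+\sqrt{\tfrac{55}{57}}\,u_1 ,
\end{align*}
and put $m=\sqrt{90/11}$, $p=\vartheta\sqrt{55/57}=\sqrt{405/209}$ and $\omega=\vartheta\sqrt{2/57}$. In this basis, the matrix $B$ and our choice of value functions are
\begin{align*}
B=\begin{pmatrix}16&\omega&m\\-\omega&1&p\\m&-p&17/11\end{pmatrix},\qquad V^\pi=\begin{pmatrix}4&0\\0&1\\m/4&-p\end{pmatrix}.
\end{align*}
The rewards are $R^\pi=(I-\gamma P^\pi)V^\pi$. With $\Sigma=V^\pi(V^\pi)^T$, we have
\begin{align}
B-\Sigma=\begin{pmatrix}0&\omega&0\\-\omega&0&2p\\0&0&\kappa\end{pmatrix},\qquad\kappa=\frac{17}{11}-\frac{m^2}{16}-p^2=\frac{91}{88}-p^2.\label{eq:diff}
\end{align}

\paragraph{Step 2: the flow on planes in $U$.} If the columns of $\Phi$ lie in $U$, so do those of $\delta$. The planes in $U$ thus form an invariant submanifold. Describe such a plane by a unit normal $\nu\in U$. The columns of $\delta$ are orthogonal to $\Phi$, so $\delta=\beta^{-1}\nu a^T$ for some $a\in\R^2$. Applying $A^{-1}$, and then multiplying by $\nu^T$, we find
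\begin{align}
V^\pi-\Phi w=B\nu\,a^T,\qquad a=\frac{(V^\pi)^T\nu}{\nu^TB\nu}.\label{eq:err}
\end{align}
Here $\nu^TB\nu>0$, by \eqref{eq:key}. Differentiating $\Phi^T\nu=0$ and $\nm{\nu}=1$ gives
\begin{align*}
\dot\nu=-\frac{\eta_\Phi}{\beta}\,\Phi wa=\frac{\eta_\Phi}{\beta\,\nu^TB\nu}\left(\frac{\nu^T\Sigma\nu}{\nu^TB\nu}\,B\nu-\Sigma\nu\right).
\end{align*}
The positive factor in front can be removed by a change of time, which does not alter return maps. By \eqref{eq:diff}, what remains is
\begin{align}
\dot\nu=(B-\Sigma)\nu-\frac{2p\,\nu_2\nu_3+\kappa\nu_3^2}{\nu^TB\nu}\,B\nu.\label{eq:sphere}
\end{align}
On the circle $\nu_3=0$, this reads $\dot\nu=\omega(\nu_2,-\nu_1,0)^T$. The circle is therefore a periodic orbit, traversed at constant speed. Let $\Gamma$ be the corresponding closed orbit of planes.

\paragraph{Step 3: stability inside $U$.} Near the circle, the third component of \eqref{eq:sphere} is
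\begin{align*}
\dot\nu_3=\left(\kappa+\frac{2p^2\nu_2^2-2pm\,\nu_1\nu_2}{16\nu_1^2+\nu_2^2}\right)\nu_3+O(\nu_3^2).
\end{align*}
We average the coefficient over the circle. The term with $\nu_1\nu_2$ averages to zero by symmetry. Let $I_j$ be the average of $\nu_j^2/(16\nu_1^2+\nu_2^2)$. Then $16I_1+I_2=1$, and
\begin{align*}
I_1+I_2=\frac{1}{2\pi}\int_0^{2\pi}\frac{d\theta}{16\cos^2\theta+\sin^2\theta}=\frac14 .
\end{align*}
So $I_2=1/5$, and the average coefficient is
\begin{align*}
\kappa+\frac{2p^2}{5}=\frac{91}{88}-\frac{243}{209}=-\frac{215}{1672}<0.
\end{align*}
The one non-trivial multiplier of $\Gamma$ within the invariant submanifold thus has modulus less than $1$.

\paragraph{Step 4: stability in the remaining directions.} We first show that $w$ is invertible at all but finitely many points of $\Gamma$. Suppose that $wy=0$ with $y\neq0$. Then \eqref{eq:err} gives $0\neq V^\pi y=(a^Ty)B\nu$, so $B\nu\in\mathrm{span}(V^\pi)$. On the circle, $B\nu=\Sigma\nu+\omega(\nu_2,-\nu_1,0)^T$, so $(\nu_2,-\nu_1,0)^T\in\mathrm{span}(V^\pi)$. Since $m\neq0$, this span meets the plane of $e_1,e_2$ in a line. That determines $\nu$ up to sign.

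Return to the original time, and let $\Psi$ be the projection of the columns of $\Phi$ onto $U^\perp$. Since $U$ and $U^\perp$ are invariant under $A$ and the columns of $r$ lie in $U$,
\begin{align*}
\dot\Psi=-\eta_\Phi A\Psi ww^T.
\end{align*}
With $w$ evaluated along $\Gamma$, this is also the linearized flow in the directions normal to the invariant submanifold. The Frobenius norm of $\Psi$ does not depend on the orthonormal basis chosen for the plane, and by \eqref{eq:key},
\begin{align*}
\frac{d}{dt}\nm{\Psi}_F^2=-2\eta_\Phi\mathrm{Tr}\big((\Psi w)^TA\,\Psi w\big)\leq-2\eta_\Phi\alpha\,\sigma_{\min}(w)^2\,\nm{\Psi}_F^2 .
\end{align*}
The integral of $\sigma_{\min}(w)^2$ over a period is positive, so one period strictly contracts the normal directions. The linearized return map is block triangular because the submanifold is invariant. Together with Step 3, this shows that all non-trivial multipliers of $\Gamma$ have modulus less than $1$, which proves (i).

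\paragraph{Step 5: the predictions.} On $\Gamma$, equation \eqref{eq:err} becomes
\begin{align*}
V^\pi-\Phi w=\frac{B\nu\,(4\nu_1,\ \nu_2)}{16\nu_1^2+\nu_2^2}.
\end{align*}
This matrix never vanishes. Each of its columns vanishes at some points of the orbit and not at others, so neither prediction is constant on $\Gamma$. A trajectory attracted to $\Gamma$ accumulates at every point of $\Gamma$, and (ii) follows.

Finally, the six-cycle is irreducible, so $d^\pi$ and the vector field depend smoothly on $(P^\pi,R^\pi)$ near our example. The attracting orbit therefore persists. By continuity, the error on it stays non-zero and both predictions on it stay non-constant. \qed

\end{document}
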